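# Hausdorff Dimension, Data-Dependent Noise, and the Capacity of Feller Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Şimşekli, Sener, Deligiannidis and Erdogdu modelled stochastic gradient descent by a Feller process whose drift, noise matrices and tail indices depend on the training set. They proposed the Hausdorff dimension of its trajectory as a measure of capacity. The known bounds for this model rest on additional hypotheses, such as stability or weak dependence between the trajectory and the data. We prove a bound that needs no such hypothesis and no regularity of the coefficients, and we show that it identifies the capacity. Suppose that the noise acts on $m$ layers with tail indices $\alpha_l$, and that each rescaled jump is within Rényi divergence $D$ of an isotropic law. Then the worst generalization error along the trajectory is at most of order $\sqrt{(\sum_l\alpha_l+mD)/n}$, up to a logarithm of the Lipschitz constant and of the number of parameters. This holds even when the trajectory determines the training set. Both terms are necessary, and for $D=0$ we find the exact constant. For a single isotropic layer, the capacity is the Hausdorff dimension. For several layers it is the sum of their dimensions, although the dimension of the whole trajectory is only their maximum.

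## 1 Introduction

Stochastic gradient descent (SGD) minimizes an empirical cost $f=\frac1n\sum_{i}f^{(i)}$ over $w\in\mathbb R^d$ using gradients of random minibatches. Its noise is produced by the training set $S$, so the size, the shape and the tails of the noise all depend on $S$. To reflect this, Şimşekli et al. [SSDE20] studied the proxy

$$dW_t=-\nabla f(W_t)\,dt+\Sigma_1(W_t)\,d\mathrm B_t+\Sigma_2(W_t)\,d\mathrm L_t^{\boldsymbol\alpha(W_t)},\tag{1}$$

where $\mathrm B$ is a Brownian motion, $\mathrm L^{\boldsymbol\alpha(\cdot)}$ is a stable motion with state-dependent tail indices, and every coefficient may depend on $S$. They argued that the Hausdorff dimension of the trajectory $\mathcal W_S$ should replace $d$ in generalization bounds. In their experiments each layer has its own index $\alpha_l$, and the capacity metric is $\max_l\alpha_l$.

Their two theorems are conditional. Both require a regularity property of the trajectories and a sample size beyond an unknown threshold. The first also requires a countable data space, and the second a mixing condition between $S$ and $\mathcal W_S$.

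Later work refined the geometric term and replaced mixing by a mutual information [BLGS21, HSKM22, DDS23, DVDS24], or by a stability assumption [TBD+25]. For Langevin dynamics with fixed Brownian noise, the information term can be evaluated by Girsanov's theorem [DVDS24]. For fixed stable noise there are bounds at a single time, with polynomial dependence on $d$ [RZGS23, DS24]. The predictive value of fractal dimensions has also been questioned empirically [TGW+24].

Once the noise depends on the data, the information term can be infinite. For example, let $W$ be an isotropic stable process whose index $\alpha_S$ is an injective function of $S$. Then $\dim_H\mathcal W_S=\alpha_S$ reveals the entire sample. More generally, each jump can carry information about $S$, and there are infinitely many jumps in every time interval. To our knowledge, it has remained open what controls generalization in this situation.

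We answer this question for noise that acts layer by layer. Our contributions are the following.

1. **An upper bound with no dependence term (Theorem 1).** The coefficients may be arbitrary measurable functions of the data and of the past trajectory. The effective dimension is the sum of the layer indices plus $mD$, where $D$ measures the anisotropy of the noise.
2. **Matching lower bounds (Theorem 2).** Both terms are necessary, already for Feller processes without drift. For $D=0$ the capacity equals $\sum_l\alpha_l$. This confirms the proposal of [SSDE20] for one isotropic layer and disproves it as a general worst-case principle.
3. **A discrete-time bound (Theorem 3).** An algorithm whose centered noise leaks about $D$ nats at every step pays for $D$ only logarithmically many times, however many steps it takes.

The proofs do not compare path laws. We construct a nonlinear version of the Riesz potential that is a supersolution for all admissible generators at once.

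## 2 Technical Background

**Stable noise as a Gaussian mixture.** Throughout, $\xi$ is a standard Gaussian vector. For $\alpha\in(0,2)$ let

$$\pi_\alpha(dv)=(2-\alpha)v^{-1-\alpha/2}\,dv,\qquad\text{so that}\quad\int_0^xv\,\pi_\alpha(dv)=2x^{1-\alpha/2}.$$

The operator $\varphi\mapsto\int(\mathbb E\varphi(\cdot+\sqrt v\,\xi)-\varphi)\,\pi_\alpha(dv)$ generates the isotropic $\alpha$-stable process, with a normalization that does not depend on the dimension. Its range has Hausdorff dimension $\alpha$ in dimension at least two [BG60]. Anisotropic noise is obtained by replacing $\xi$ with another random vector.

**Definition 1.** A random vector $Z$ is *$D$-isotropic* if it is centered and has a density $\varrho$ with respect to the law of $\xi$ such that

$$\mathbb E\,\varrho(\xi)^{1+a}\le e^{aD},\qquad a=1/(1+D).$$

Thus the Rényi divergence of order $1+a$ is at most $D$. It suffices that $\mathbb E\varrho(\xi)^2\le e^D$. Only the standard Gaussian is $0$-isotropic.

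**Layerwise generators.** Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$. On layer $l$ we consider operators

$$\mathcal L\varphi(w)=\langle b,\nabla_l\varphi(w)\rangle+s\operatorname{tr}\big(\Sigma\Sigma^\top\nabla_l^2\varphi(w)\big)+\int_0^\infty\big(\mathbb E\varphi(w+\sqrt v\,Z_v)-\varphi(w)\big)\rho(v)\,\pi_\alpha(dv),\tag{2}$$

where $b$ and $Z_v$ take values in $\mathbb R^{d_l}$. The *index* of $\mathcal L$ is $\alpha$ if $s=0$ and $\rho$ is constant in $v$. Otherwise we set it to $2$.

**Example 1.** The following noises have the form (2) with $D$-isotropic jumps.

- *Multiplicative noise.* Take $\sigma\Sigma_2\,d\mathrm L^\alpha$, with $\sigma$ scalar, $\Sigma_2$ invertible and $\mathrm L^\alpha$ isotropic. Then $Z_v=\Sigma_2\xi$ and $\rho\propto\sigma^\alpha$. With $V=\Sigma_2\Sigma_2^\top$, one can take $D=12(\operatorname{tr}V-d_l-\log\det V)$ by Lemma S3. The scale $\sigma$ does not enter $D$.
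- *Stable noise with a spectral density.* If the jump direction $\omega$ has an even density $h$ with respect to the uniform probability on the sphere, take $Z_v=|\xi|\omega$ and $D=\log\int h^2$.
- *Measurable kernels*, as in [BL02]. Multiply the isotropic Lévy measure by any even function $\mathsf k$ with values in $[e^{-D},1]$. Then $\rho(v)=\mathbb E\,\mathsf k(\sqrt v\xi)$, and $Z_v$ has relative density $\mathsf k(\sqrt v\,\cdot)/\rho(v)\le e^D$.

## 3 Layerwise Dimension and Generalization

**Mathematical setup.** The sample $S=(z_1,\dots,z_n)$ is i.i.d. For a loss $\ell$, put

$$\mathcal G_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i)-\mathbb E_z\ell(w,z).$$

For each $S$, the algorithm is a càdlàg adapted process $(W_t)_{t\le T}$ with $W_0=0$, on a filtered space satisfying the usual conditions. All objects depend measurably on $S$. Let $\mathcal W_S=\{W_t:t\le T\}$, and let $\mathcal W_S^l$ be its projection on layer $l$. Fix constants $\alpha_-\in(0,2)$, $\alpha_*\in(1,2]$ and $D,G\ge0$.

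**H1.** The loss takes values in $[0,B]$ and is $L$-Lipschitz in $w$.

**H2.** For every $\varphi\in C_b^\infty$, the process $\varphi(W_t)-\int_0^t\sum_l\mathcal L_{t',l}\varphi(W_{t'})\,dt'$ is a local martingale. Each $\mathcal L_{t,l}$ has the form (2), with progressively measurable coefficients satisfying $s,\rho\in[0,1]$ and $\alpha\in[\alpha_-,2)$.

**H3.** Every $Z_v$ is $D$-isotropic, and $\|\Sigma-I\|_F^2\le D$.

**H4.** In each layer, $|b|\le G\,\big(s+\mathbf 1\{\alpha\ge\alpha_*\}\inf_v\rho(v)\big)$.

The upper bounds on $s$ and $\rho$ fix the unit of time. Assumption H4 asks that the drift be bounded relative to a noise of index greater than one. Without drift, indices below one are allowed and the noise may vanish. Equation (1) with block-diagonal noise matrices and layerwise indices is of this form. For $m=1$ the matrices need no block structure. The Markov property is not required.

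**Layer indices and Hausdorff dimension.** Let $\beta_l$ be the essential supremum over $t\le T$ of the index of $\mathcal L_{t,l}$. It depends on the data and on the realized trajectory. For isotropic noise it is bounded by a Hausdorff dimension.

**Proposition 1.** *Assume H2–H4 with $D=0$, and let $d_l\ge2$. Suppose that in layer $l$ we have $s=0$, that $\rho>0$ is constant in $v$, and that $\alpha$ and $\rho$ are right-continuous in time. Then $\beta_l\le\dim_H\mathcal W_S^l$ almost surely.*

For classical stable-like processes the exact dimension was computed in [Yan18]. All proofs are in the supplementary document.

**Generalization bounds.** Set

$$\Lambda=\log\big(2(d+D)(1+L/B)\big),\qquad Q=m\big(C_0(1+T)+\log(1+\Lambda)\big)+\log(1/\gamma).$$

Here $C_0=C(\alpha_-,\alpha_*)(1+G^2)^{1/(\alpha_*-1)}$.

**Theorem 1.** *Assume H1–H4. For every $n\ge1$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

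$$\sup_{w\in\mathcal W_S}|\mathcal G_S(w)|\le CB\sqrt{\frac{\big(\sum_l\beta_l+mD\big)\Lambda+(1+D)Q}{n}},\tag{3}$$

*where $C$ is an absolute constant. If $D=0$, then for every $\varepsilon\in(0,1)$, with $C_0$ depending also on $\varepsilon$, the right-hand side can be replaced by*

$$(1+\varepsilon)B\sqrt{\frac{\Lambda\sum_l\beta_l+Q}{2n}}.\tag{4}$$

Under the conditions of Proposition 1 with $m=1$, the leading term of (4) is at most $(1+\varepsilon)B\sqrt{\Lambda\dim_H\mathcal W_S/(2n)}$. This is the kind of bound sought in [SSDE20, Theorem 2]. It holds for every $n$, with no mixing constant, no regularity of the range and no factor $\log n$.

The theorem follows from an estimate on hitting probabilities. It says that a process in our class cannot steer itself into a rare set, even if it knows the set in advance. We use one of the following choices of parameters:

$$\begin{aligned}&\text{(a)}\quad\theta=\frac1{3200(1+D)},\quad c=4\theta,\quad K=32\theta D;\\&\text{(b)}\quad\text{if }D=0:\quad\theta\in(0,1)\text{ arbitrary},\quad c=\frac\theta{1-\theta},\quad K=0.\end{aligned}\tag{5}$$

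**Proposition 2.** *Assume H2–H4. Let $r\in(0,1]$ and $p\in(0,1)$. Let $A_S$ be a closed set depending measurably on $S$, with $\mathbb P(\operatorname{dist}(x,A_S)\le r)\le p$ for every $x\in\mathbb R^d$. For $\bar\beta\in[\alpha_-,2]^m$, put $\kappa=\frac12\sum_l\bar\beta_l+mK$. Then*

$$\mathbb P\big(\mathcal W_S\cap A_S\ne\emptyset,\ \beta_l\le\bar\beta_l\text{ for all }l\big)\le e^{C_0m(1+T)}\Big(\frac{32(d+\log(1/p))}{r^2}\Big)^{\kappa}p^\theta.$$

*In case (b), $C_0$ also depends on $\theta$.*

**Lower bounds.** The next result shows that the sum over layers and the anisotropy term are both unavoidable.

**Theorem 2.** *Let $T=1$, $d_l\ge2$, $\alpha_1,\dots,\alpha_m\in[\alpha_-,2)$ and $\varepsilon\in(0,1/2)$. There are constants $c_l>0$, each depending only on $\alpha_l$, and $L_0=L_0(\alpha_1,\dots,\alpha_m,\varepsilon)$, with the following property. Put*

$$\mathfrak d=\sum_l\max\big\{\alpha_l,\ \min(d_l,\lfloor c_lD\rfloor)\big\}.$$

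*If $L/B\ge L_0$, there are a finite data space, a loss, and driftless Feller processes satisfying H1–H4, with $\beta_l=\alpha_l$ and $\dim_H\mathcal W_S=\max_l\alpha_l$ almost surely, such that for every $n$, with probability at least $3/4$,*

$$\sup_{w\in\mathcal W_S}|\mathcal G_S(w)|\ge C^{-1}B\min\Big\{1,\sqrt{\mathfrak d\log(L/B)/n}\Big\}.$$

*Here $C$ is absolute. For all large $n$, the right-hand side can be replaced by $(1-\varepsilon)B\sqrt{\mathfrak d\log(L/B)/(2n)}$.*

To compare the two theorems, let $\mathrm{Gen}(n,L)$ be the supremum of the median of $\sup_{\mathcal W_S}|\mathcal G_S|$ over all problems and algorithms satisfying H1–H4 with $T=1$ and $\beta_l\le\alpha_l$. Define the *capacity* of this class by

$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \frac{2n\,\mathrm{Gen}(n,L)^2}{B^2\log L},$$

using upper and lower limits if necessary. This normalization assigns the value $d$ to uniform convergence over a ball of $\mathbb R^d$. Theorems 1 and 2 immediately give the following.

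**Corollary 1.** *Let $d_l\ge2$ and $\alpha_l\in[\alpha_-,2)$. If $D=0$, the capacity equals $\sum_l\alpha_l$. If $D\le\min_ld_l$, it lies between two constant multiples of $\sum_l\alpha_l+mD$. The upper constant is absolute, and the lower one depends only on the values of the $\alpha_l$.*

Heavier tails therefore reduce capacity when the noise is close to isotropic, and every layer contributes. Once $D\ge1$, the tail indices affect only constant factors.

The Hausdorff dimension of the whole trajectory can underestimate the capacity by a factor of order $d$. With $d/2$ isotropic layers of size two and a common index $\alpha$, the dimension is $\alpha$ while the capacity is $\alpha d/2$. In that example, the noise in each layer simply becomes small on a region selected for its low training loss.

**Discrete time.** The same argument applies to recursions, which we state for $m=1$.

**Theorem 3.** *Assume H1. Let $w_0=0$ and $w_{k+1}=w_k+v_kb_k+\sqrt{v_k}\,Z_k$. Suppose that $v_k\ge0$ and $b_k$ are determined by $S$ and the past, with $\sum_kv_k\le1$ and $|b_k|\le G$. Suppose that $Z_k$ is $D$-isotropic conditionally on $S$ and the past. Then, with probability at least $1-\gamma$,*

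$$\sup_k|\mathcal G_S(w_k)|\le CB\sqrt{\frac{(1+D)(\Lambda+\log(1/\gamma))+G^2}{n}}.$$

Bounds based on the chain rule for mutual information, such as [PJL18], add one divergence per step. Here that sum can be of order $D$ times the number of steps, and it diverges as the step size tends to zero.

## 4 Conclusion

We determined the capacity of Feller models with layerwise, data-dependent noise: exactly in the isotropic case, and up to constants in the anisotropic case. It is the sum of the layer indices plus an anisotropy term, and no assumption on the dependence between the data and the trajectory is needed.

The results have limits. They require centered jumps and a bounded drift, and they do not cover a drift whose only accompanying noise has index at most one. We have not shown that the factor $\log d$ is optimal. Finally, the noise of practical SGD may have a large $D$. In that case Theorem 2 shows that tail indices and Hausdorff dimension cannot certify generalization without further structure.

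---

# Supplementary Document

## S1 Additional Technical Background

The first lemma is the Gaussian case of Wang's Harnack inequality [Wan97].

**Lemma S1.** *For $\varphi\ge0$, $\vartheta\in(0,1)$ and $v>0$,*

$$\mathbb E\,\varphi(x+h+\sqrt v\xi)^\vartheta\le\big(\mathbb E\varphi(x+\sqrt v\xi)\big)^\vartheta\exp\Big(\frac{\vartheta|h|^2}{2(1-\vartheta)v}\Big).$$

*Proof.* Express the shift through its Gaussian likelihood ratio, and apply Hölder's inequality with exponents $1/\vartheta$ and $1/(1-\vartheta)$. ∎

The second uses Föllmer's drift, as in the proof of Talagrand's inequality in [Leh13].

**Lemma S2.** *Let $Z$ be $D$-isotropic, or let $Z=\Sigma\xi$ with $\|\Sigma-I\|_F^2\le D$. There is a coupling $Z=\xi+\Delta$ such that, for every vector $h$ and every $0\le t\le\frac1{12(1+D)}$,*

$$\mathbb Ee^{t|\Delta|^2}\le e^{4tD},\qquad\mathbb Ee^{\langle h,\Delta\rangle}\le e^{12(1+D)|h|^2}.$$

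*Proof.* In the second case take $\Delta=(\Sigma-I)\xi$. Both bounds are then Gaussian integrals.

In the first case let $X$ be a Brownian motion under $\mathbb P$. Put $\mathbb Q=\varrho(X_1)\mathbb P$ and $M_t=\mathbb E_{\mathbb P}[\varrho(X_1)\mid\mathcal F_t]$. Under $\mathbb Q$, the vector $X_1$ has the law of $Z$. By Girsanov's theorem, $X_t=\tilde X_t+\int_0^tu$ with $\tilde X$ a $\mathbb Q$-Brownian motion. For $t<1$ we have $\log M_t=N_t+\frac12\langle N\rangle_t$, where $N=\int u\,d\tilde X$. Since $a=1/(1+D)\le1$,

$$e^{a\langle N\rangle_t/12}\le(M_t^a)^{1/3}\big(e^{-aN_t/2-a^2\langle N\rangle_t/8}\big)^{2/3}.$$

The last bracket is a $\mathbb Q$-supermartingale, and $\mathbb E_{\mathbb Q}M_t^a=\mathbb E_{\mathbb P}M_t^{1+a}\le e^{aD}$. Apply Hölder's inequality and let $t\uparrow1$. The vector $\Delta=\int_0^1u$ satisfies $|\Delta|^2\le\langle N\rangle_1$, so

$$\mathbb E_{\mathbb Q}\,e^{a|\Delta|^2/12}\le e^{aD/3}.$$

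The first claim follows by Jensen's inequality.

For the second, $\Delta$ is centered and $\mathbb Ee^{|\Delta|^2/\sigma^2}\le2$ with $\sigma^2=12(1+D)$. If $\sigma|h|\le1$, use $e^x\le x+e^{x^2}$ and Jensen's inequality. Otherwise use $\langle h,\Delta\rangle\le\sigma^2|h|^2/4+|\Delta|^2/\sigma^2$. Both cases give the bound $e^{\sigma^2|h|^2}$. ∎

**Lemma S3.** *The law $\mathcal N(0,V)$ on $\mathbb R^k$ is $D$-isotropic for $D=12(\operatorname{tr}V-k-\log\det V)$.*

*Proof.* Let $1+x_i$ be the eigenvalues of $V$, and put $s_i=x_i-\log(1+x_i)$. Then $\sum s_i=D/12$ and $x_i^2\le2s_i(1+x_i^+)$. If $x_i\ge1/2$, this gives $x_i\le6s_i\le D/2$. So $ax_i\le1/2$ for every $i$, and $ax_i^2\le3s_i$. The Rényi divergence of order $1+a$ is

$$\sum_i\Big(-\tfrac12\log(1+x_i)-\tfrac1{2a}\log(1-ax_i)\Big)\le\sum_i\frac{s_i+ax_i^2}2\le2\sum_is_i\le D.\qquad∎$$

## S2 Postponed Proofs

### S2.1 A one-step inequality

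Fix $S$, write $A=A_S$, and take $(\theta,c,K)$ from (5). In both cases $\theta\le c$ and $K\le1$. Put

$$\delta=\frac{r^2}{32(d+\log(1/p))},\qquad\chi(x)=\min\big\{1,\,(2-2\operatorname{dist}(x,A)/r)_+\big\}.$$

For $\tau\in[0,\infty)^m$ write $\bar\tau_l=\tau_l+\delta$, and define

$$u(\tau,x)=p+\mathbb E\chi\big(x+(\sqrt{\tau_1}\xi_1,\dots,\sqrt{\tau_m}\xi_m)\big),$$

$$H(\tau,w)=\min_{y\in\mathbb R^d}\ u(\tau,w-y)^\theta\exp\Big(c\sum_l\frac{|y_l|^2}{\bar\tau_l}\Big).$$

The minimum is attained, and $p^\theta\le H\le u^\theta\le2$. The function $\log H$ is Lipschitz in $w$, uniformly in $\tau$, because $\log u$ is.

The variable $y$ stores the deviation of the noise from a Gaussian, and later jumps absorb it gradually. Gradual absorption of a shift is an idea from [FMTT18]. Infimum convolutions are classical in transport inequalities [BGL01]. Here the quadratic penalty also ensures that a centered deviation has only a second-order cost.

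**Lemma S4.** *Fix a layer $l$ and $0<v\le\tau_l$. Let $y$ be a minimizer at $(\tau,w)$, and put $\lambda=v/\bar\tau_l$ and $q=c|y_l|^2/\bar\tau_l$. Let $Z\in\mathbb R^{d_l}$ be $D$-isotropic, or let $Z=\Sigma\xi$ with $\|\Sigma-I\|_F^2\le D$ and $\lambda\le1/2$. Then*

$$\mathbb EH(\tau-ve_l,\,w+\sqrt vZ)\le H(\tau,w)\,e^{K\lambda-\lambda q/2}.$$

*Proof.* Put $x=w-y$, $h=\lambda y_l$ and $\varphi=u(\tau-ve_l,\cdot)$. Then

$$\mathbb E\varphi(x+\sqrt v\xi)=u(\tau,x),\qquad|h|^2/v=\lambda q/c.$$

We bound the new minimum by choosing a competitor $y'$ that differs from $y$ only in layer $l$. Note that $\bar\tau_l-v=(1-\lambda)\bar\tau_l$.

*Case (b).* Here $Z=\xi$. Take $y_l'=(1-\lambda)y_l$. Its penalty is $(1-\lambda)q$, and the argument of $\varphi$ is $x+h+\sqrt v\xi$. Lemma S1 with $\vartheta=\theta$ contributes the factor $e^{\lambda q/2}$, which proves the claim.

*Case (a), $\lambda\le1/2$.* Write $Z=\xi+\Delta$ by Lemma S2, and take $y_l'=(1-\lambda)y_l+\sqrt v\Delta$. The argument of $\varphi$ is again $x+h+\sqrt v\xi$. The penalty is at most

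$$(1-\lambda)q+\frac{2c\sqrt v}{\bar\tau_l}\langle y_l,\Delta\rangle+2c\lambda|\Delta|^2.$$

Apply Hölder's inequality with exponents $2,4,4$. Lemmas S1 and S2 give

$$\begin{aligned}\|\varphi(x+h+\sqrt v\xi)^\theta\|_2&\le u(\tau,x)^\theta e^{\theta|h|^2/v}=u(\tau,x)^\theta e^{\lambda q/4},\\ \|e^{2c\sqrt v\langle y_l,\Delta\rangle/\bar\tau_l}\|_4&\le e^{192(1+D)c\lambda q}\le e^{\lambda q/4},\\ \|e^{2c\lambda|\Delta|^2}\|_4&\le e^{8cD\lambda}=e^{K\lambda}.\end{aligned}$$

Multiplying these bounds proves the claim.

*Case (a), $\lambda>1/2$.* Take $y_l'=(1-\lambda)y_l$, and let $\vartheta=a/(2(1+a))\ge\theta$. For any $\psi\ge0$, Hölder's inequality and Definition 1 give

$$\mathbb E\psi(Z)^\vartheta\le\big(e^D\,\mathbb E\psi(\xi)^{1/2}\big)^{2\vartheta}.$$

By Jensen's inequality the same holds with $\theta$ in place of $\vartheta$. Lemma S1 with exponent $1/2$ now yields

$$\mathbb E\varphi(x+h+\sqrt vZ)^\theta\le e^{2\theta D}u(\tau,x)^\theta e^{\theta|h|^2/v}.$$

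Since $2\theta D\le K\lambda$ and $\theta|h|^2/v=\lambda q/4$, the claim follows. ∎

Replacing $(w,y)$ by $(w+h',y+h')$ gives a smooth upper bound for $H(\tau,w+h')$, with equality at $h'=0$. So wherever $H(\tau,\cdot)$ is differentiable, $\nabla_l\log H=2cy_l/\bar\tau_l$. With $z=|\nabla_l\log H|$, the gain in Lemma S4 is therefore

$$\lambda q/2=vz^2/(8c).\tag{S1}$$

### S2.2 Proof of Proposition 2

**Step 1: the potential.** Let $R\ge1$ be the smallest number with $R^{\alpha_*-1}\ge G\sqrt{8c}$. For a scalar $\tau>0$ define

$$k_l(\tau)=\min\{\tau^{\bar\beta_l/2-1},\,\tau^{-1-\alpha_-/2}\},\qquad\omega(\tau)=\big((\tau\wedge1)+\delta\big)^K\exp\Big(\frac{R^2(\tau\wedge1)^{\alpha_*-1}}{\alpha_*-1}\Big).$$

Set $k_l=0$ on $(-\infty,0]$. On $(0,\infty)$, the function $k_l$ is nonincreasing with integral at most $4/\alpha_-$, and $\omega$ is nondecreasing. Put

$$F(\tau,w)=H(\tau,w)\prod_l\omega(\tau_l),\qquad U(w)=\int_{(0,\infty)^m}F(\tau,w)\prod_lk_l(\tau_l)\,d\tau.$$

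The function $U$ is bounded and $\log U$ is Lipschitz. Let $\tilde U\in C_b^\infty$ be its convolution with a smooth probability density whose support is so small that $U/2\le\tilde U\le2U$.

We claim that every operator (2) on layer $l$ that obeys the constraints in H2–H4 and has index at most $\bar\beta_l$ satisfies

$$\mathcal L\tilde U\le C(\alpha_-)R^2\,\tilde U.\tag{S2}$$

The coefficients of $\mathcal L$ are constant here, so $\mathcal L$ commutes with convolution. In Steps 2–4 we write $\tau$ and $k$ for $\tau_l$ and $k_l$, and suppress the integration over the other coordinates.

**Step 2: one jump.** Put

$$\zeta^2=\frac{z^2}{8c}+R^2\tau^{\alpha_*-2}\mathbf 1\{\tau\le1\}.$$

For almost every $w$, this is defined for almost every $\tau$. If $v<\tau\le1$, concavity gives

$$\omega(\tau-v)/\omega(\tau)\le\exp(-K\lambda-vR^2\tau^{\alpha_*-2}).$$

If $\tau>1$, this ratio is at most $1$, and $K\lambda\le v/\tau$. So Lemma S4 and (S1) give, for all $v<\tau$,

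$$\mathbb EF(\tau-v,w+\sqrt vZ)\le F(\tau,w)\exp\big(\tfrac v\tau\mathbf 1\{\tau>1\}-v\zeta^2\big).$$

Shift the variable $\tau$ by $v$ in the definition of $U$, and use the monotonicity of $k$. For almost every $w$ we obtain

$$\mathbb EU(w+\sqrt vZ)-U(w)\le\int F(\tau,w)\Big[E(\tau,v)-k(\tau)(1-e^{-v\zeta^2})\mathbf 1\{v<\tau\}\Big]d\tau,\tag{S3}$$

where $E(\tau,v)=k(\tau-v)e^{(v/\tau)\mathbf 1\{\tau>1\}}-k(\tau)$.

For $0<\eta\le\delta/2$, define $\mathcal L_\eta$ by restricting the jump integral in (2) to $v>\eta$ and replacing the diffusion term by

$$\frac{2s}\eta\big(\mathbb E\varphi(w+\sqrt\eta\,\Sigma\xi)-\varphi(w)\big).$$

Its noise part is bounded by integrating (S3) against the measure $\mu_\eta$, which consists of $\mathbf 1_{v>\eta}\,\rho\,\pi_\alpha$ and an atom of mass $2s/\eta$ at $\eta$.

**Step 3: the term $E$.** We show that

$$\int E(\tau,v)\,\mu_\eta(dv)\le C(\alpha_-)\,k(\tau).\tag{S4}$$

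Suppose first that $\tau\le1$. If $\bar\beta_l=2$, then $E\le0$. Otherwise $s=0$, $\rho$ is constant, and $\alpha\le\bar\beta_l$. Put $\nu=\bar\beta_l/2$. An antiderivative of $(1-v)^{\nu-1}v^{-1-\nu}$ is $-\nu^{-1}((1-v)/v)^\nu$. Hence, for $0<x<1$,

$$\int_x^1(1-v)^{\nu-1}v^{-1-\nu}dv\le\int_x^\infty v^{-1-\nu}dv.$$

By scaling, $\int_\eta^\infty E(\tau,v)v^{-1-\nu}dv\le0$. The function $E(\tau,\cdot)$ is nonnegative below $\tau$ and negative above $\tau$. Inserting the nondecreasing weight $v^{\nu-\alpha/2}$ therefore keeps the integral nonpositive.

Suppose next that $\tau>1$. There are three ranges of $v$.

- For $v\le\tau/2$ we have $k(\tau-v)\le(1-v/\tau)^{-2}k(\tau)$, so $E\le C(v/\tau)k(\tau)$. Also $\int_0^{\tau/2}(v/\tau)\,\mu_\eta(dv)\le4$.
- The range $\tau/2<v<\tau$ contributes at most $C\tau^{-1-\alpha/2}\int k\le C(\alpha_-)k(\tau)$.
- For $v\ge\tau$ the integrand is negative.

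This proves (S4).

**Step 4: the drift.** Put $g=\zeta^2\min\{\tau,1,\zeta^{-2}\}^{1-\alpha_*/2}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,

$$\liminf_{\eta\to0}\int_{v<\tau}(1-e^{-v\zeta^2})\,\mu_\eta(dv)\ge\big(s+\mathbf 1\{\alpha\ge\alpha_*\}\inf\rho\big)\,g.\tag{S5}$$

By the choice of $R$, we have $Gz\le R^{\alpha_*-1}\zeta$.

If $\tau\le1$, then $\zeta\ge R\tau^{\alpha_*/2-1}\ge R$, and so

$$g=\zeta\min\{\zeta\tau^{1-\alpha_*/2},\,\zeta^{\alpha_*-1}\}\ge R^{\alpha_*-1}\zeta.$$

The same lower bound holds if $\tau>1$ and $\zeta\ge R$. In the remaining case $Gz\le R^2$. Thus $Gz\le g+R^2$ in all cases. By H4, the quantity $|b|z$ exceeds the right-hand side of (S5) by at most $2R^2$.

The drift term satisfies $\langle b,\nabla_lU\rangle\le\int|b|\,z\,kF\,d\tau$ almost everywhere. Combine this with (S3) and (S4), convolve with the mollifier, and let $\eta\to0$. On the right we use Fatou's lemma and (S5). On the left, $\mathcal L_\eta\tilde U\to\mathcal L\tilde U$, because the $Z_v$ are centered with uniformly bounded second moments. This proves (S2).

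**Step 5: conclusion.** Stop $W$ at the infimum of the times $t$ for which some layer index has exceeded $\bar\beta_l$ on a subset of $[0,t]$ of positive measure. On the event in the proposition, this does not happen before $T$. By H2 and (S2), the process

$$e^{-C(\alpha_-)mR^2t}\,\tilde U(W_t),$$

stopped in this way, is a nonnegative supermartingale.

Let $w\in A$ and $\tau\in[0,\delta]^m$. If $|y|\le r/4$, then $u(\tau,w-y)\ge1/2$ by Markov's inequality, since $\delta d\le r^2/32$. If $|y|>r/4$, the penalty is at least $cr^2/(32\delta)\ge\theta\log(1/p)$, while $u\ge p$. Hence $H(\tau,w)\ge1/2$, and

$$U(w)\ge\delta^\kappa/2\qquad\text{for }w\in A.$$

On the other hand, $\mathbb E_S\,u(\tau,0)\le2p$ by the hypothesis on $A_S$. Jensen's inequality gives

$$\mathbb E_S\,U(0)\le\big(8e^{R^2/(\alpha_*-1)}/\alpha_-\big)^m(2p)^\theta.$$

Apply the maximal inequality for nonnegative supermartingales for each $S$, and integrate over $S$. Since $R^2=\max\{1,(8cG^2)^{1/(\alpha_*-1)}\}$, the proposition follows. ∎

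### S2.3 Proof of Theorem 1

Take $r=\min\{1,B/(L\sqrt d)\}$. The process $\mathcal G_S$ is centered, and its increments are sub-Gaussian at scale $L|w-w'|/\sqrt n$. By Dudley's entropy bound, the expected supremum of $\pm\mathcal G_S$ over any fixed ball of radius $r$ is at most $C_1Lr\sqrt{d/n}\le C_1B/\sqrt n$.

For $x>0$ put

$$A_S=\Big\{w:\ |\mathcal G_S(w)|\ge\frac B{\sqrt n}\Big(C_1+\sqrt{\tfrac{x+1}2}\Big)\Big\}.$$

McDiarmid's inequality shows that $A_S$ meets a fixed closed ball of radius $r$ with probability at most $2e^{-x-1}\le e^{-x}$. So Proposition 2 applies with $p=e^{-x}$.

Fix $\bar\beta$ and $\eta\in(0,1)$. We have $\kappa\le2m\le2d$ and $1+x/d\le\frac2{\eta\theta}e^{\eta\theta x/(2d)}$. The probability in Proposition 2 is therefore at most

$$\exp\Big(C_0m(1+T)+\kappa\log\frac{64d}{\eta\theta r^2}-(1-\eta)\theta x\Big).\tag{S6}$$

Note that $d/r^2\le e^{2\Lambda}$ and $1+D\le e^\Lambda$. Below we enlarge $C_0$ as needed.

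In case (a), take $\eta=1/2$. Then (S6) is at most $\gamma'$ for

$$x=\frac2\theta\big(3\kappa\Lambda+C_0m(1+T)+\log(1/\gamma')\big).$$

Moreover, since $\bar\beta_l\le2$,

$$\frac\kappa\theta=1600(1+D)\sum_l\bar\beta_l+32mD\le C\Big(\sum_l\bar\beta_l+mD\Big).$$

In case (b), take $\theta=1-\eta$. Then (S6) is at most $\gamma'$ for

$$x=(1-\eta)^{-2}\Big(\Lambda\sum_l\bar\beta_l+C_0m(1+T)+\log(1/\gamma')\Big).$$

Finally, choose a grid in $[\alpha_-,2]$ that contains both endpoints, has mesh at most $1/\Lambda$, and has at most $2(1+\Lambda)$ points. Take a union bound over all $\bar\beta$ with coordinates in the grid, using $\gamma'=\gamma\,(2+2\Lambda)^{-m}$. Rounding each $\beta_l$ up to the grid increases $\Lambda\sum_l\beta_l$ by at most $m$. This proves (3).

For (4), also use $(C_1+\sqrt{(x+1)/2})^2\le(1+\eta)x/2+C/\eta$, and choose $\eta$ small in terms of $\varepsilon$. ∎

### S2.4 Proof of Proposition 1

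We work in layer $l$ and write $W$ for that component. Fix $0<p<\alpha_-$ and $0<\eta\le1$. Put $R(x)=(\eta^2+|x|^2)^{1/2}$ and $\varphi=R^p$. Since $d_l\ge2$, the Laplacian of $\varphi$ is at least $p^2R^{p-2}$. The heat equation and Jensen's inequality give

$$\mathbb E\varphi(x+\sqrt v\xi)-\varphi(x)\ge\tfrac12p^2v\,(R^2+vd_l)^{p/2-1}.$$

Integrating over $v\le R^2$ shows that the jump part of $\mathcal L\varphi$ is at least $c'\rho R^{p-\alpha}$, with $c'=c'(p,d_l)>0$.

By H4, the drift part is at most $2G\rho R^{p-1}\mathbf 1\{\alpha\ge\alpha_*\}$ in absolute value. Since $\alpha_*>1$, there is $r_0\in(0,1/6)$ such that

$$\mathcal L\varphi\ge\tfrac12c'\rho R^{p-\alpha}\qquad\text{whenever }R\le3r_0.$$

Cutting $\varphi$ off smoothly outside the unit ball changes this by a bounded amount, uniformly in $\eta$, because $p<\alpha_-$.

Fix rationals $t_0<T$, $\alpha'>p$ and $\rho_0>0$. Let $\sigma\le T$ be the first time from $t_0$ on at which $\alpha\le\alpha'$, or $\rho\le\rho_0$, or $|W_t-W_{t_0}|\ge r_0$. For $t'\ge t_0$, apply H2 between $t'$ and $\sigma$ to the cut-off function centered at $W_{t'}$, and let $\eta\to0$. This gives

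$$\mathbb E\Big[\mathbf 1\{t'<\sigma\}\int_{t'}^\sigma|W_t-W_{t'}|^{p-\alpha'}dt\Big]\le C,$$

uniformly in $t'$. So the occupation measure of $W$ on $[t_0,\sigma]$ has finite $(\alpha'-p)$-energy. By Frostman's criterion, $\dim_H\mathcal W_S^l\ge\alpha'-p$ almost surely on $\{\sigma>t_0\}$.

If $\beta_l>\alpha'$, right-continuity provides rationals $t_0,\rho_0$ with $\sigma>t_0$. Let $\alpha'\uparrow\beta_l$ and $p\downarrow0$ along the rationals. ∎

### S2.5 Proof of Theorem 2

Put $r=4B/L$, $t_0=1/(3m)$ and $\eta=1/(16m)$. A *code of size $N_l$* for layer $l$ consists of open sets $O_j$, closed sets $C_j\supset O_j$, and Feller processes $X^j$ started at $0$, for $j\le N_l$, with the following properties.

- The sets $C_j$ are at mutual distance at least $r/2$, and $O_j$ is at positive distance from the complement of $C_j$.
- The generator of $X^j$ has the form (2) with $b=0$, $s=0$, $\rho=1$, $\alpha=\alpha_l$ and $D$-isotropic jumps.
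- On bounded time intervals, $X^j$ is an isotropic stable process plus finitely many additional jumps.
- $X^j$ visits $O_j$ by time $t_0$ with probability at least $1-\eta$.

We construct two codes, writing $\alpha=\alpha_l$, and then combine the layers.

**Step 1: a code of size $r^{-\alpha+o(1)}$.** Let every $X^j$ be the isotropic stable process, and consider its first two coordinates. Tile the plane by squares of side $r$. The *core* of a square is the concentric open square of side $r/4$.

Fix a small $\varepsilon'>0$. Sample the process at spacing $h=r^{\alpha-\varepsilon'}$, which gives $J=\lfloor t_0/h\rfloor$ samples. The increments have a bounded continuous density, at a scale $h^{1/\alpha}$ with $h^{1/\alpha}/r\to\infty$ as $r\to0$. So for small $r$, each sample lies in a core with conditional probability at least $1/20$. The expected number of pairs of samples in a common square is at most

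$$CJr^2h^{-2/\alpha}\sum_{i\ge1}i^{-2/\alpha}=o(J).$$

Hence at least $J/40$ distinct cores are visited, with probability tending to one.

Let $N_l=\lceil r^{-\alpha+2\varepsilon'}\rceil$, and color the squares independently and uniformly with $2N_l$ colors. Since $J/N_l\to\infty$, the probability that no core of a given color is visited tends to zero. For small $r$ there is thus a deterministic coloring for which this probability, averaged over the colors, is at most $\eta/2$. At least $N_l$ colors are then missed with probability at most $\eta$ each.

For each such color $j$, let $O_j$ be the union of its cores. Let $C_j$ be the union of the corresponding concentric closed squares of side $r/2$. The remaining coordinates are unrestricted.

**Step 2: a code of size $r^{-k(1-o(1))}$.** Let $\Omega=\Omega(\alpha)\ge1$ be a large constant. Put $c_l=1/\Omega$, and suppose that $k=\min(d_l,\lfloor D/\Omega\rfloor)\ge1$.

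Let the points $x_j$ form a grid of spacing $r$ in $[-a_0,a_0]^k$, with $a_0$ chosen below. There are at least $(a_0/r)^k$ of them. For a given $j$, let $Y(w)$ be the vector of the first $k$ coordinates of $w$, minus $x_j$. Put

$$O_j=\{|Y|<r/6\},\qquad C_j=\{|Y|\le r/4\},\qquad v_0=\frac{\max(|Y|,r/8)^2}{\Omega k}.$$

Take $Z_v=\xi$ for $v<v_0$. For $v\ge v_0$ take $Z_v=\xi\pm Y/\sqrt v$, with a fair independent sign. This vector is centered, and its density satisfies $\mathbb E\varrho(\xi)^2\le e^{|Y|^2/v}\le e^D$.

The modified jumps occur at a bounded rate, which tends to zero as $|Y|\to\infty$. The generator is therefore the stable generator plus a bounded operator on continuous functions vanishing at infinity, and it satisfies the positive maximum principle. So it generates a Feller process.

Let $p=\alpha/2<1$, and suppose $|Y|\ge r/8$. A jump with parameter $v$ changes $|Y|^p$ in expectation by at most

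$$|Y|^{p-2}vk\quad\text{if }v<v_0,\qquad\qquad-(1-2^{p-1})|Y|^p+(vk)^{p/2}\quad\text{if }v\ge v_0.$$

The first bound follows from Jensen's inequality. For the second, the new value of $Y$ is $\sqrt v\xi$ or $2Y+\sqrt v\xi$ with equal probabilities, where $\xi$ is now $k$-dimensional. Integrating against $\pi_\alpha$ gives

$$\mathcal L|Y|^p\le|Y|^pv_0^{-\alpha/2}\Big(\frac2\Omega+\frac{4(2-\alpha)}\alpha\Omega^{-p/2}-\frac{2(2-\alpha)}\alpha(1-2^{p-1})\Big).$$

For large $\Omega$, this is at most $-c'k^{p/2}$ on the region $\{r/8\le|Y|\le\sqrt k\}$, with $c'=c'(\alpha)>0$.

Initially $|Y|\le a_0\sqrt k$. By Dynkin's formula, the mean exit time from the region is at most $a_0^p/c'$, and the probability of an outward exit is at most $a_0^p$. Choose $a_0=a_0(\alpha,m)$ small. The process then reaches $O_j$ by time $t_0$ with probability at least $1-\eta$.

**Step 3: holding each layer in place.** In each layer use the larger available code. For a codeword $j$, choose a continuous function $\rho_j:\mathbb R^{d_l}\to[\rho_0,1]$ that equals $\rho_0$ on $O_j$ and $1$ outside $C_j$. Multiply the generator of $X^j$ by $\rho_j$. A time change by a continuous function that is bounded and bounded away from zero preserves the Feller property [BSW13, Chapter 4].

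By right-continuity, a visit to the open set $O_j$ lasts a positive time. So for small $\rho_0>0$, with probability at least $1-2\eta$, the process $X^j$ spends more than $\rho_0$ units of time in $O_j$ before time $1/(2m)$. On this event, the time-changed process has used less than $1/(2m)$ of the original clock by time $1$. It therefore spends less than $1/(2m)$ of the interval $[0,1]$ outside $C_j$.

Run the layers independently, with any choice $\mathbf j=(j_1,\dots,j_m)$ of codewords. With probability at least $7/8$, the full process visits the product set $C_{\mathbf j}=\prod_lC_{j_l}$ before time $1$.

The range of layer $l$ has dimension $\alpha_l$, and its path has finite variation of every order greater than $\alpha_l$ [BG60]. Projection and the variation bound show that the full range has dimension $\max_l\alpha_l$.

**Step 4: the learning problem.** There are $N=\prod_lN_l$ sets $C_{\mathbf j}$, at mutual distance at least $r/2$. By Steps 1 and 2,

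$$\log N\ge(1-\varepsilon/2)\,\mathfrak d\log(L/B)$$

once $L/B$ exceeds a threshold depending only on $\varepsilon$ and $\alpha_1,\dots,\alpha_m$.

Let $z$ be uniform on $\{0,1\}^N$, and set

$$\ell(w,z)=B\max_{\mathbf j}\ z_{\mathbf j}\big(1-4\operatorname{dist}(w,C_{\mathbf j})/r\big)_+.$$

This loss satisfies H1 and equals $Bz_{\mathbf j}$ on $C_{\mathbf j}$. Given $S$, run the process for an index $\mathbf j$ whose set has the smallest empirical risk.

If that set is visited, then $\sup_{\mathcal W_S}|\mathcal G_S|\ge B\max_{\mathbf j}(1/2-\bar z_{\mathbf j})$, where the variables $n\bar z_{\mathbf j}$ are independent and $\mathrm{Bin}(n,1/2)$. The standard binomial estimate

$$\mathbb P(\bar z_{\mathbf j}\le1/2-t)\ge C^{-1}e^{-Cnt^2}\qquad(0\le t\le1/C)$$

shows that, for large $N$, the maximum is at least a constant multiple of $\min\{1,\sqrt{\log N/n}\}$ with probability at least $7/8$. This proves the first claim.

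As $n\to\infty$, the maximum multiplied by $2\sqrt n$ converges in law to the maximum of $N$ independent standard Gaussians. For $N$ large in terms of $\varepsilon$, the latter exceeds $(1-\varepsilon/2)\sqrt{2\log N}$ with probability at least $15/16$. This proves the second claim. ∎

### S2.6 Proof of Theorem 3

Use the parameters (5a). In the proof of Lemma S4, an additional displacement $vb$ replaces $h=\lambda y$ by $h=\lambda y+vb$. The vector $h$ enters only through the factor $e^{\theta|h|^2/v}$, and now

$$\theta|h|^2/v\le\lambda q/2+2\theta G^2v.$$

Therefore, for $v\le\tau$,

$$\mathbb EH(\tau-v,\,w+vb+\sqrt vZ)\le H(\tau,w)\,e^{K\lambda+2\theta G^2v}.$$

With $t_k=\sum_{j<k}v_j\le1$, it follows that

$$e^{-2\theta G^2t_k}\int_0^{2-t_k}(\tau+\delta)^KH(\tau,w_k)\,d\tau$$

is a nonnegative supermartingale. Its initial mean is at most $Cp^\theta$. By the lower bound on $H$ in Step 5 of Section S2.2, it is at least $\frac12e^{-2\theta G^2}\delta^{1+K}$ whenever $w_k\in A_S$.

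So the iterates meet $A_S$ with probability at most $Ce^{2\theta G^2}\delta^{-1-K}p^\theta$. The computation in Section S2.3, with $\kappa=1+K$ and without the grid, completes the proof. ∎
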